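# SOLVING THE SET-VALUED PSEUDOMONOTONE VARIATIONAL INEQUALITY PROBLEM WITH $O(n\log(n/\varepsilon))$ RANDOMIZED ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Variational Inequality Problem (VIP) for a pseudomonotone point-to-set operator on a convex body $C\subseteq\mathbb R^n$ that lies in a known ball of radius $R$ and contains a ball of radius $\varepsilon$. An oracle returns an arbitrary value of the operator at points of $C$, and an arbitrary separating hyperplane elsewhere. We give a randomized algorithm that makes $O(n\log(2nR/\varepsilon))$ calls and, with probability at least $9/10$, finds a certified $\varepsilon$-solution of Goldstein type. This order is optimal for $\varepsilon\le R/(100n)$. No continuity, maximality or projection onto $C$ is needed. The result also holds for quasimonotone operators that have a nonzero value at every point. For pseudomonotone operators, a deterministic variant without a certificate loses only a factor $O(\log 2n)$.

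**Key words:** *pseudomonotone mapping, quasimonotone mapping, variational inequality, separating hyperplanes, oracle complexity*

**Mathematics Subject Classification:** *47H04, 47J20, 49J40, 68Q25, 90C33*

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $T:C\to\mathcal P(\mathbb R^n)$ be a point-to-set operator with nonempty values. The problem VIP$(T,C)$ asks for $x^*\in C$ such that some $u^*\in T(x^*)$ satisfies

$$\langle u^*,z-x^*\rangle\ge0\quad\text{for all }z\in C.\tag{1.1}$$

Its solution set is written $\mathrm{SOL}(T,C)$. Gibali [11] treated this problem for paramonotone, maximal monotone $T$ by a scheme that uses only values of $T$ and hyperplanes separating small balls from $C$. He closed by observing that methods such as that of Bao and Khanh [3] need only pseudomonotonicity, but project onto $C$. We determine how many operator values and separating hyperplanes the pseudomonotone problem requires.

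The data are given by an *oracle*. When called at $y\in\mathbb R^n$, it says whether $y\in C$. If so, it returns some $u\in T(y)$. If not, it returns some unit vector $g$ with $\langle g,z-y\rangle\le0$ for all $z\in C$. These choices may depend on all earlier calls.

A single value of a discontinuous operator need not reveal that a solution is near, as the subdifferential of the absolute value shows. As in Goldstein's notion of stationarity [13], we therefore combine values at nearby points. Write $\hat u=u/\|u\|$ for $u\ne0$, and $\hat0=0$. We call $x\in C$ an *$\varepsilon$-solution* if there are finitely many $y^i\in C$ with $\|y^i-x\|\le\varepsilon$, vectors $u^i\in T(y^i)$ and weights $\lambda_i\ge0$ with sum one such that

$$\sum_i\lambda_i\langle\hat u^i,y^i-z\rangle\le\varepsilon\quad\text{for all }z\in C.\tag{1.2}$$

These data form a *certificate*. If all $\|u^i\|\le M$, then a convex combination $\bar u$ of the $u^i$ satisfies

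$$\langle\bar u,z-x\rangle\ge-2M\varepsilon\quad\text{for all }z\in C.\tag{1.3}$$

Indeed, take $\bar u=0$ if some $u^i=0$, and otherwise use weights proportional to $\lambda_i/\|u^i\|$. For a single-valued operator with modulus of continuity $\omega$, one can replace $\bar u$ by $T(x)$ at the price of an additional error $\omega(\varepsilon)\operatorname{diam}C$.

Suppose that $C$ lies in a known ball of radius $R$ and contains a ball of radius $\varepsilon$. Our main result, Theorem 5.9, states that for every pseudomonotone $T$ a randomized algorithm finds an $\varepsilon$-solution and its certificate, with probability at least $9/10$, in

$$O\big(n\log(2nR/\varepsilon)\big)$$

calls. The same holds for quasimonotone $T$ if $T(y)\ne\{0\}$ for all $y\in C$. This is the classical order for minimizing a convex function, and it cannot be improved when $\varepsilon\le R/(100n)$ (Theorem 5.11).

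There are two further results for pseudomonotone operators. A deterministic algorithm finds an $\varepsilon$-solution, without its certificate, at the cost of a factor $O(\log 2n)$ (Theorem 5.12). Moreover, suppose that $T$ is upper semicontinuous with compact convex values, a solution exists, and a ball in $C$ is known. Then repeated use of the main algorithm either stops at a solution or gives a whole sequence converging to one, even for unbounded $C$ (Theorem 5.13).

Section 2 reviews earlier work and Section 3 collects standard tools. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains concluding remarks.

## 2 Relation with Previous Work

Fukushima [10] replaced the projection onto $C$ by a projection onto a half-space containing $C$. Censor and Gibali [6] allowed a wide family of half-spaces. Point-to-set versions are due to Bello Cruz and Iusem [4] and Gibali [11], and their one-step methods rely on paramonotonicity.

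Konnov's combined relaxation methods [15] apply to point-to-set operators that have a *Minty solution*, that is, a point $x^*\in C$ with $\langle u,y-x^*\rangle\ge0$ for all $y\in C$ and $u\in T(y)$. Their linear rates require further assumptions, such as strong monotonicity or sharpness.

Bounds that are logarithmic in $1/\varepsilon$ come from cutting-plane methods. Lüthi [16] treated strongly monotone operators, and Goffin, Marcotte and Zhu [12] pseudo-cocoercive ones. Crouzeix, Marcotte and Zhu [7] studied the conditions, akin to paramonotonicity, under which plain cutting-plane schemes converge.

For bounded monotone operators, Nemirovski, Onn and Rothblum [17] extract from a cutting-plane run weights for which $\sum_i\lambda_i\langle u^i,y^i-z\rangle$ is small on $C$. The points $y^i$ may be far apart, but monotonicity makes their average an approximate solution. Averaging fails under pseudomonotonicity. Let $J$ be the rotation of the plane by a right angle, and let $T(x)=Jx/\|x\|$, $T(0)=0$, on a large disc centered at the origin. The points $(1,0)$ and $(-2,0)$ with equal weights make the sum vanish identically. Yet their average is far from the only solution, which is $0$.

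Anagnostides, Farina, Sandholm and Zhang [1] obtained polynomial time for single-valued Lipschitz operators with a Minty solution. They use an extragradient step, whose analysis depends on the Lipschitz constant. Soleymani, Farina and Jaillet [19] treat set-valued Minty problems with a number of calls that is nearly linear in $n$ and logarithmic in $1/\varepsilon$. Their calls are to an exact or approximate resolvent and to a linear optimization oracle. A resolvent call itself solves a regularized inclusion. To our knowledge, no bound of our order was known for discontinuous pseudomonotone operators accessed through their values.

We borrow certificates from [17]. Searching near a point for either a strict cut or a certificate is an idea found in [13, 15], and Davis et al. [8] carry out such a search by cutting planes. The new ingredients are a substitute for averaging (Lemmas 5.2 and 5.3), a reduction of the problem to a segment (Lemma 5.6), and a bisection that reuses its work (Lemma 5.7).

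## 3 Preliminaries

We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, and put $B_0:=B(0,1/2)$. *Weights* are nonnegative numbers with sum one.

**Definition 3.1.** Let $x,y$ range over $C$, with $u\in T(x)$ and $v\in T(y)$.

(i) $T$ is *pseudomonotone* if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$. Equivalently, $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle>0$.

(ii) $T$ is *quasimonotone* if $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle\ge0$.

A *process* works in rounds. In round $k$ it proposes the center of gravity $c^k$ of

$$\{x\in B(0,1)\mid\langle g^i,x-c^i\rangle\le0\text{ for all }i<k\},$$

and is then fed an arbitrary unit vector $g^k$. Its state is the list of its rounds.

**Lemma 3.2.** *Let $0<r\le1/2$. After $N=\lceil3n\ln(1/r)\rceil$ rounds,*

$$\min_{k\le N}\langle g^k,c^k-z\rangle<r\quad\text{for all }z\in B_0.\tag{3.1}$$

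*Proof.* By Grünbaum's theorem [14], each round leaves at most the fraction $1-1/e$ of the volume. If $z$ violated (3.1), the ball $B(z,r)$ would survive all rounds. But $(1-1/e)^N<r^n$. □

**Lemma 3.3.** *Let $D\subseteq\mathbb R^n$ be nonempty, compact and convex.*

*(i) If $G:D\to\mathcal P(B(0,1))$ has a closed graph and nonempty convex values, then $\mathrm{SOL}(G,D)\ne\emptyset$.*

*(ii) Let $E(y)\subseteq D$, $y\in D$, be closed sets with $\operatorname{conv}Y\subseteq\bigcup_{y\in Y}E(y)$ for every finite $Y\subseteq D$. Then these sets have a common point.*

*(iii) If $D$ lies in a ball $B$ of radius $s$ and contains no ball of radius $\rho$, then $\operatorname{vol}D\le(n\rho/s)\operatorname{vol}B$.*

*Proof.* (i) Apply Kakutani's theorem to $(p,v)\mapsto\operatorname{argmin}_D\langle v,\cdot\rangle\times G(p)$.

(ii) This is Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [9].

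(iii) The volume of a convex body is at most its inradius times its surface area. The surface area of $D$ is at most that of $B$, which is $(n/s)\operatorname{vol}B$. □

## 4 The Algorithmic Scheme

We work under two conditions.

**Condition 4.1.** The set $C\subseteq B(0,R)$ is closed and convex and contains a ball of radius $\varepsilon$. The numbers $R$ and $\varepsilon$ are known, but the position of the small ball need not be.

**Condition 4.2.** The operator $T$ has nonempty values on $C$. It is either pseudomonotone, or quasimonotone with $T(y)\ne\{0\}$ for all $y\in C$.

Dividing all lengths, including $\varepsilon$, by $2R$, we assume that $C\subseteq B_0$. Thus $\operatorname{diam}C\le1$ and $\varepsilon\le1/2$.

If the oracle ever returns $0\in T(y)$, we stop and output the exact solution $y$. Otherwise each call yields a unit vector $g$, called the *answer*. It is the separating normal if $y\notin C$, and $\hat u$ if $y\in C$.

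We use the scales

$$\alpha_0:=\kappa\varepsilon^2/n^3,\qquad\alpha_{j+1}:=\alpha_j^5\quad(0\le j\le9),\qquad N:=\lceil3n\ln(1/\alpha_{10})\rceil.$$

The absolute constant $\kappa>0$ is chosen so small that, for all $n$ and $\varepsilon\le1/2$,

$$100\,\alpha_0\le\varepsilon^2\quad\text{and}\quad100\,nN\alpha_0\le1.\tag{4.1}$$

Then $N=O(n\log(n/\varepsilon))$. A process is *complete* after $N$ rounds, and it then satisfies (3.1) with $r=\alpha_{10}$.

**Definition 4.3.** A *probe* from $x\in B(0,3/2)$ with parameter $r\in\{\alpha_0,\alpha_3\}$ is the following round of a process. Take its proposal $c$, draw $c'$ uniformly from $B(c,r)$, call the oracle at

$$y:=x+r(c'-x),$$

and feed the answer $g$ to the process. The probe is *deep* if $\langle g,x-y\rangle>r^2$.

The point $y$ is uniform in a ball of radius $r^2$, and $\|y-x\|\le3r$.

---

**Algorithm 1**

**Step 1 (a hyperplane).** Run a complete process. In round $k$, draw $y^k$ uniformly from $B(c^k,\alpha_7)$ and feed the answer $g^k$ at $y^k$. Find weights with

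$$\sum_k\lambda_k\langle g^k,y^k-z\rangle\le3\alpha_7\quad\text{for all }z\in B_0.\tag{4.2}$$

Let $\lambda_j$ be a largest weight. Put $a:=y^j$ and $h(x):=\langle g^j,x-a\rangle$.

**Step 2 (a segment).** Put

$$\varphi(x):=h(x)+\alpha_6(2+\|x\|^2)$$

and run a new complete process. If $\varphi(c^k)\ge0$, feed a unit vector $g^k$ with $\nabla\varphi(c^k)=\|\nabla\varphi(c^k)\|g^k$. Otherwise feed the answer $g^k$ at $c^k$, and call $k$ an *oracle round*. Choose $b\in B_0$ such that

$$\varphi(b)\le\alpha_{10},\qquad\langle g^k,b-c^k\rangle\le\alpha_{10}\quad\text{for all oracle rounds }k.\tag{4.3}$$

If there is no such point, put $b:=0$. Write $x_t:=(1-t)a+tb$.

**Step 3 (bisection).** Start two new processes $\mathcal L$ and $\mathcal R$, and put $[t_-,t_+]:=[0,1]$. While $t_+-t_->\alpha_2$, do the following with $t:=(t_-+t_+)/2$.

**(1)** Save both states. Make *double rounds*, each consisting of one probe from $x_t$ with parameter $\alpha_3$ for each process, until a probe is deep or a process is complete.

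**(2)** If there is a deep probe, take its answer $g$. The verdict is "left" if $\langle g,b-a\rangle\ge0$, and "right" otherwise. If there is no deep probe, the verdict is "left" if $\mathcal L$ is complete, and "right" otherwise.

**(3)** Undo the last double round. On "left", put $t_+:=t$ and return $\mathcal L$ to its saved state. On "right", put $t_-:=t$ and return $\mathcal R$ to its saved state.

At the end put $\bar x:=x_{t_-}$.

**Step 4 (a certificate).** Run a new complete process by probes from $\bar x$ with parameter $\alpha_0$. If one of them is deep, report failure. Otherwise let $I$ be the set of rounds with $y^k\in C$, and put

$$H:=\{z\mid\langle g^k,z-y^k\rangle\le0\text{ for all }k\notin I\}\supseteq C.$$

Find weights on $I$ with

$$\sum_{k\in I}\lambda_k\langle g^k,y^k-z\rangle\le\varepsilon\quad\text{for all }z\in H\cap B_0,\tag{4.4}$$

and output any $y^k$ with $k\in I$.

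---

**Remark 4.4.** With high probability, the hyperplane of Step 1 passes close to all very accurate approximate solutions. The answer at $a$ cuts off one side of it. Step 2 solves the problem on the other side, after moving and bending the boundary slightly so that the solution can be located. The values of $T$ near $b$ then cut off almost all of that side too. We will show that this forces an approximate solution to lie near the segment $[a,b]$. A single verdict in Step 3 may take order $N$ calls, but apart from the last double round, half of them are kept for later verdicts.

## 5 Convergence and Complexity

We begin with the geometry of approximate solutions. Fix a unit vector $e$. For $y\in C$ put

$$F(y):=\{\hat u\mid0\ne u\in T(y)\}\ \text{ if }T(y)\ne\{0\},\qquad F(y):=\{e\}\ \text{ otherwise}.$$

The operator $F$ is quasimonotone. To see this, suppose that $u\in F(x)$ and $v\in F(y)$ satisfy $\langle u,y-x\rangle>0$ and $\langle v,x-y\rangle>0$. This is impossible if both vectors come from $T$, or if both equal $e$. In the remaining case, say $T(y)=\{0\}\ne T(x)$, the operator $T$ is pseudomonotone and gives $\langle u,x-y\rangle\ge0$, a contradiction.

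For $A\subseteq C$, the part of $C$ kept by all cuts made in $A$ is the closed convex set

$$K(A):=\{z\in C\mid\langle u,z-y\rangle\le0\text{ for all }y\in A,\ u\in F(y)\}.$$

In particular $K(\emptyset)=C$. Quasimonotonicity now says that, for $x,y\in C$,

$$u\in F(x),\ \langle u,y-x\rangle>0\quad\Longrightarrow\quad x\in K(\{y\}).\tag{5.1}$$

Put $U(x,\rho):=\{y\in C\mid\|y-x\|<\rho\}$. Throughout, $0<\alpha\le\alpha_0$ and

$$Z_\alpha:=\{x\in C\mid K(U(x,\alpha))\text{ contains no ball of radius }\alpha\}.$$

These sets serve as the approximate solutions in the analysis. They increase with $\alpha$. Passing to a limit of balls shows that $C\setminus Z_\alpha$ is closed. Finally, $[\psi\le t]$ and $[\psi<t]$ denote sublevel sets of a function $\psi$ within $C$.

The first lemma adapts standard existence arguments; compare [2].

**Lemma 5.1.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex and let $D:=[\psi\le0]$ be nonempty. If $D\cap Z_\alpha=\emptyset$ for some $\alpha$, or if $T$ is pseudomonotone, then there is $p\in D\cap K([\psi<0])$.*

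*Proof.* Suppose that $D\cap Z_\alpha=\emptyset$. The operator

$$G(x):=\bigcap_{\rho>0}\overline{\operatorname{conv}}\,F(U(x,\rho))$$

satisfies the hypotheses of Lemma 3.3(i). Hence there are $p\in D$ and $v\in G(p)$ with $\langle v,\cdot-p\rangle\ge0$ on $D$. Since $p\notin Z_\alpha$, some ball $B(z,\alpha)$ lies in $K(U(p,\alpha))$. Thus $\langle v',p'-z\rangle\ge\alpha$ for $p'\in U(p,\alpha)$ and $v'\in F(p')$, and in the limit $\langle v,p-z\rangle\ge\alpha$.

Let $y\in[\psi<0]$. For small $t>0$ we have $(1-t)y+tz\in D$, and so $\langle v,y-p\rangle>0$. By the definition of $G$, there are points $p'$ arbitrarily near $p$ and $v'\in F(p')$ with $\langle v',y-p'\rangle>0$. These points lie in $K(\{y\})$ by (5.1), and hence so does $p$.

Now let $T$ be pseudomonotone. It suffices to check that Lemma 3.3(ii) applies to $E(y):=D\cap K(\{y\})$. If not, there is a convex combination $x=\sum_i\lambda_iy^i$ with positive weights, and there are $u^i\in F(y^i)$ with $\langle u^i,x-y^i\rangle>0$ for all $i$. Take $w\in T(x)$. Pseudomonotonicity gives $\langle w,x-y^i\rangle\ge0$, with strict inequality unless $T(y^i)=\{0\}$. The weighted sum of these numbers is zero, so every $u^i$ equals $e$. This contradicts $\sum_i\lambda_i\langle e,x-y^i\rangle=0$. □

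The next lemma is the key to the analysis. It turns a single point that survives a family of cuts into a ball that does.

**Lemma 5.2.** *Let $\psi$ be convex and $1$-Lipschitz on $C$, and let $p\in[\psi\le0]\cap K([\psi<0])$. If $p\notin Z_\alpha$, then $K([\psi\le-\alpha])$ contains a ball of radius $\alpha^4$.*

*Proof.* Let $B\subseteq K(U(p,\alpha))$ be a ball of radius $\alpha$. Put $\tau:=\alpha/2$ and $\sigma:=\alpha^2/4$. For $y\in[\psi\le-\alpha]$ and $z\in\operatorname{int}B$, consider

$$q:=(1-\tau-\sigma)p+\tau y+\sigma z.$$

Then $q\in U(p,\alpha)$. Since $\psi(z)\le1$, we also have $\psi(q)\le-\tau\alpha+\sigma<0$. Take $w\in F(q)$. The assumption on $p$ gives $\langle w,p-q\rangle\le0$, and the choice of $B$ gives $\langle w,z-q\rangle<0$. But

$$(1-\tau-\sigma)\langle w,p-q\rangle+\tau\langle w,y-q\rangle+\sigma\langle w,z-q\rangle=0.$$

Hence $\langle w,y-q\rangle>0$, and $q\in K(\{y\})$ by (5.1).

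Now $q-y=(1-\tau)(z'-y)$, where

$$z':=p+\frac{\sigma}{1-\tau}(z-p)\in C.$$

Therefore $z'\in K(\{y\})$ as well. The point $z'$ does not depend on $y$. As $z$ varies, it fills an open ball of radius greater than $\sigma\alpha\ge\alpha^4$. □

**Lemma 5.3.** *The sets $Z_\alpha$ have the following properties.*

*(i) If $g$ is an answer at a point $y\notin Z_\alpha$, then $\langle g,x-y\rangle\le2\alpha$ for all $x\in\operatorname{conv}Z_{\alpha^4}$.*

*(ii) If $A\subseteq C$ and $K(A)$ contains no ball of radius $\alpha^4$, then some point of $Z_\alpha$ lies within distance $\alpha$ of $\operatorname{conv}A$.*

*(iii) A point drawn uniformly from a ball of radius $s$ lies in $Z_\alpha$ with probability at most $4n\alpha/s$.*

*Proof.* (i) This is clear if $y\notin C$. Otherwise (5.1) shows that Lemma 5.2 applies to $p=y$ and $\psi=\langle g,y-\cdot\rangle$. If $x\in C$ and $\langle g,x-y\rangle>2\alpha$, then $U(x,\alpha^4)\subseteq[\psi\le-\alpha]$, so $x\notin Z_{\alpha^4}$. The inequality thus holds on $Z_{\alpha^4}$, and hence on its convex hull.

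(ii) By Condition 4.1, $A\ne\emptyset$. Put $\psi:=\operatorname{dist}(\cdot,\operatorname{conv}A)-\alpha$. If $[\psi\le0]$ missed $Z_\alpha$, Lemmas 5.1 and 5.2 would give a ball of radius $\alpha^4$ in $K([\psi\le-\alpha])\subseteq K(A)$.

(iii) For $x\in C$ define the convex set

$$Q(x):=\{x'\in C\mid\langle u,x'-y\rangle\le\alpha\text{ for all }y\in U(x,\alpha),\ u\in F(y)\}.$$

The relation $x'\in Q(x)$ is closed in $C\times C$. For any $x,x'\in C$, either $x'\in Q(x)$ or $x\in Q(x')$. Otherwise there would be $y\in U(x,\alpha)$, $y'\in U(x',\alpha)$, $u\in F(y)$ and $u'\in F(y')$ with $\langle u,y'-y\rangle>0$ and $\langle u',y-y'\rangle>0$, contrary to (5.1).

If $B(z,2\alpha)\subseteq Q(x)$, then $B(z,\alpha)\subseteq K(U(x,\alpha))$. Let $\mu$ be the uniform distribution on the given ball. Lemma 3.3(iii) therefore gives $\mu(Q(x))\le2n\alpha/s$ for $x\in Z_\alpha$. By Fubini's theorem,

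$$\mu(Z_\alpha)^2\le2\int_{Z_\alpha}\mu(Q(x))\,d\mu(x)\le\frac{4n\alpha}{s}\,\mu(Z_\alpha).\qquad\square$$

We turn to the steps of Algorithm 1. The next five lemmas hold for every outcome of the random draws.

**Lemma 5.4.** *Suppose that all rounds of a complete process are probes with parameter $r$, possibly from different points, and that none is deep. Then*

$$\min_k\langle g^k,y^k-z\rangle<3r\quad\text{for all }z\in B_0.\tag{5.2}$$

*In particular, $K(\{y^1,\dots,y^N\}\cap C)$ contains no ball of radius $3r$.*

*Proof.* A probe from $x$ that is not deep has $\langle g,x-c'\rangle\le r$. Since $y-c'=(1-r)(x-c')$, we get $\langle g,y-c\rangle\le2r$. Now (5.2) follows from (3.1). A ball of radius $3r$ in the stated set would satisfy all $N$ cuts, and its center would violate (5.2). □

For a run of Step 2, put

$$\Pi:=\{x\in B_0\mid\langle g^k,x-c^k\rangle\le0\text{ for all oracle rounds }k\}.$$

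Note that $K([\varphi\le0])\subseteq\Pi$.

**Lemma 5.5.** *Run Step 2 with any affine $h$ such that $\|\nabla h\|\le1$. Suppose that $\Pi$ contains a ball of radius $\alpha_9^4$. Suppose also that $[\varphi\le0]$ is empty or contains a point $p\in K([\varphi<0])$. In the latter case $\|b-p\|\le\alpha_5$. In both cases,*

$$h>-3\alpha_6\quad\text{on }\operatorname{int}K(U(b,2\alpha_5)).\tag{5.3}$$

*Proof.* We have $[h\le-3\alpha_6]\subseteq[\varphi<0]$, which settles the empty case. In the other case $p$ satisfies (4.3), even with zero on the right-hand sides. Hence the chosen point $b$ satisfies (4.3).

Suppose that $\|b-p\|>\alpha_5$. Then $t:=\alpha_6\|b-p\|^2/16\ge2\alpha_9$. Let $B(z,\alpha_9^4)\subseteq\Pi$, and put

$$m:=(b+p)/2,\qquad x:=(1-t)m+tz\in B_0.$$

In every oracle round,

$$\langle g^k,c^k-x\rangle\ge t\alpha_9^4-\alpha_{10}/2\ge\alpha_{10}.$$

The quadratic term of $\varphi$ gives $\varphi(m)\le\alpha_{10}/2-4t$. Since $\|\nabla\varphi\|\le2$ on $B(0,1)$, it follows that $\varphi(x)\le-t$. In each remaining round, convexity gives $\langle\nabla\varphi(c^k),c^k-x\rangle\ge t$, so $\langle g^k,c^k-x\rangle\ge t/2\ge\alpha_{10}$. This contradicts (3.1). Hence $\|b-p\|\le\alpha_5$.

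If a point $y$ violated (5.3), then $q:=p+(\alpha_5/2)(y-p)$ would lie in $[\varphi<0]\cap U(b,2\alpha_5)$. For $w\in F(q)$ we would have $\langle w,p-q\rangle\le0$ and $\langle w,y-q\rangle<0$. This is impossible, because $q$ is a convex combination of $p$ and $y$ with positive weights. □

**Lemma 5.6.** *Weights satisfying (4.2) exist. If no call of Step 1 is made in $Z_{\alpha_8}$, then*

$$\text{some point of }Z_{\alpha_5}\text{ lies within distance }3\alpha_5\text{ of }[a,b].\tag{5.4}$$

*Proof.* In Step 1, (3.1) gives $\min_k\langle g^k,y^k-z\rangle\le2\alpha_7$ on $B_0$. By the minimax theorem, (4.2) can be satisfied even with $2\alpha_7$ on the right.

Let $z\in Z_{\alpha_9}$. By Lemma 5.3(i), every $\langle g^k,y^k-z\rangle$ is at least $-2\alpha_8\ge-\alpha_7$. Thus (4.2) gives $-\lambda_jh(z)\le4\alpha_7$. Since $\lambda_j\ge1/N$, we obtain

$$h\ge-4N\alpha_7\ge-\alpha_6\quad\text{on }Z_{\alpha_9}.$$

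On the other hand, $h\le-2\alpha_6$ on the convex set $D:=[\varphi\le0]$. So no point of $Z_{\alpha_9}$ is within distance $\alpha_9$ of $D$. By Lemma 5.3(ii), $K(D)\subseteq\Pi$ contains a ball of radius $\alpha_9^4$. Together with Lemma 5.1, this verifies the hypotheses of Lemma 5.5.

Put $A:=U(b,2\alpha_5)\cup(\{a\}\cap C)$. Whether or not $a\in C$, we have $h\le0$ on $K(A)$. By (5.3), the interior of $K(A)$ lies in a slab of width $3\alpha_6<\alpha_5^4$. Lemma 5.3(ii) with $\alpha=\alpha_5$ gives (5.4). □

**Lemma 5.7.** *Step 3 makes at most $6N$ calls. If (5.4) holds, then*

$$\operatorname{dist}(\bar x,\operatorname{conv}Z_{\alpha_2})\le4\alpha_2.\tag{5.5}$$

*Proof.* By induction, the following holds between passes of the loop. Each process has fewer than $N$ rounds, and none of them is deep. The probes stored in $\mathcal L$ were made from points $x_s$ with $s\le t_-$, and those in $\mathcal R$ from points with $s\ge t_+$.

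A pass with $m$ double rounds increases the total number of stored rounds by $m-1$. That total never exceeds $2N$, and there are $\lceil\log_2(1/\alpha_2)\rceil\le N$ passes. Hence there are at most $3N$ double rounds.

Assume (5.4). Call $s\in[0,1]$ *marked* if some point of $Z_{\alpha_2}$ is within distance $2\alpha_2$ of $x_s$. Choose $z\in Z_{\alpha_5}$ and $s^*\in[0,1]$ with $\|z-x_{s^*}\|\le3\alpha_5$. Then $s^*$ is marked. We claim that the verdict "left" at $t$ implies that some $s\le t$ is marked.

If there is no deep probe, then $\mathcal L$ is complete and all its calls were made within distance $3\alpha_3$ of $[a,x_t]$. Since $3\alpha_3\le\alpha_2^4$, the claim follows from Lemmas 5.4 and 5.3(ii).

Otherwise the verdict comes from a deep probe with call $y$ and answer $g$, where $\langle g,b-a\rangle\ge0$. If $s^*\le t$, there is nothing to prove. If $s^*>t$, then

$$\langle g,z-y\rangle\ge\langle g,x_t-y\rangle-3\alpha_5>\alpha_3^2-3\alpha_5>2\alpha_4.$$

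Lemma 5.3(i) forces $y\in Z_{\alpha_4}$. As $\|y-x_t\|\le3\alpha_3$, the number $t$ is marked. This proves the claim. By symmetry, "right" implies that some $s\ge t$ is marked.

At the end there are therefore marked numbers $s'\le t_+$ and $s''\ge t_-$, where $s^*$ serves for an endpoint that never moved. Some $s$ between $s'$ and $s''$ lies in $[t_-,t_+]$. The point $x_s$ is within distance $2\alpha_2$ of $\operatorname{conv}Z_{\alpha_2}$. Also $\|x_s-\bar x\|\le2\alpha_2$, because $\|b-a\|\le2$. □

**Lemma 5.8.** *If no probe of Step 4 is deep, then weights satisfying (4.4) exist and the output is an $\varepsilon$-solution. This happens whenever (5.5) holds and no call of Step 4 is made in $Z_{\alpha_1}$.*

*Proof.* Suppose that no probe is deep, and let $B(z^0,\varepsilon)\subseteq C$. For $k\notin I$ we have $\langle g^k,y^k-z^0\rangle\ge\varepsilon$, so $I\ne\emptyset$ by (5.2).

Suppose that some $z\in H\cap B_0$ has $\langle g^k,y^k-z\rangle>\varepsilon/2$ for all $k\in I$. Put $z':=z+(\varepsilon/8)(z^0-z)$. Then $\langle g^k,y^k-z'\rangle$ is at least $\varepsilon/4$ for $k\in I$, and at least $\varepsilon^2/8$ for $k\notin I$. By (4.1), this contradicts (5.2). The minimax theorem now gives (4.4), even with $\varepsilon/2$ on the right. Since $C\subseteq H\cap B_0$ and the points $y^k$ are within distance $6\alpha_0\le\varepsilon$ of each other, we have a certificate.

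Under the assumptions of the last assertion, Lemma 5.3(i) gives $\langle g^k,\bar x-y^k\rangle\le2\alpha_1+4\alpha_2\le\alpha_0^2$ for every $k$. So no probe is deep. □

We can now prove the main theorem, stated in the original scale.

**Theorem 5.9.** *Assume Conditions 4.1 and 4.2. Algorithm 1 makes $O(n\log(2nR/\varepsilon))$ oracle calls, with an absolute implied constant. It either reports failure or returns an $\varepsilon$-solution of VIP$(T,C)$ together with a certificate. The probability of failure is at most $1/10$.*

*Proof.* Steps 1, 2 and 4 make at most $N$ calls each, so the total is at most $9N$ by Lemma 5.7. Any output is certified, either by a zero of $T$ or by Lemma 5.8.

By Lemmas 5.6–5.8, failure requires a call of Step 1 in $Z_{\alpha_8}$ or a call of Step 4 in $Z_{\alpha_1}$. These sets do not depend on the choices of the oracle. Conditionally on the past, each such call is uniform in a ball of radius $\alpha_7$ or $\alpha_0^2$, respectively. By Lemma 5.3(iii) and (4.1), the probability of failure is at most

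$$4nN\left(\frac{\alpha_8}{\alpha_7}+\frac{\alpha_1}{\alpha_0^2}\right)\le8nN\alpha_0<\frac1{10}.\qquad\square$$

**Remark 5.10.** Repeating Algorithm 1 until it succeeds gives the same bound on the expected number of calls.

Centers of gravity were used only to obtain (3.1). Vaidya's method [20] has the same property with $N=O(n\log(n/r))$ and polynomial work per round. The systems (4.2)–(4.4) are convex and have explicit data. Whenever the analysis needs a solution of one of them, we have exhibited one with slack at least $\alpha_{10}$, so the ellipsoid method can be used. Thus, with real arithmetic and uniform sampling from balls, the total work can be made polynomial in $n$ and $\log(2R/\varepsilon)$.

### 5.1 Optimality

Lower bounds of order $n\log(1/\varepsilon)$ are classical for convex minimization; see [18] and, for randomized methods, [5]. For completeness, we give a short argument of this kind in our model.

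**Theorem 5.11.** *Let $C=B(0,1)$. Suppose that a randomized algorithm makes at most $m$ calls and finds an $\varepsilon$-solution with probability at least $1/2$ for every single-valued pseudomonotone $T$. Then*

$$m\ge n\log_3\frac1{6\varepsilon\sqrt n}-1.$$

*In particular, the order in Theorem 5.9 is optimal for $\varepsilon\le R/(100n)$.*

*Proof.* Draw $s$ uniformly from the cube $[-1/\sqrt n,1/\sqrt n]^n\subseteq C$. Put $T(y):=\operatorname{sign}(y_i-s_i)e_i$, where $i$ is the first index with $|y_i-s_i|>\varepsilon$ and $e_i$ is the $i$-th coordinate vector. Put $T(y):=0$ if there is no such index. Outside $C$ the oracle returns $y/\|y\|$.

To check pseudomonotonicity, let $\langle T(x),y-x\rangle>0$, and let $i$ be the index of $x$. Then $y$ has an index $j\le i$. If $j=i$, then $T(y)=T(x)$. If $j<i$, then $|y_j-s_j|>\varepsilon\ge|x_j-s_j|$. In both cases $\langle T(y),y-x\rangle>0$.

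Taking $z=s$ in (1.2) shows that every certificate contains a zero of $T$. Hence every $\varepsilon$-solution $x$ has $\|x-s\|_\infty\le2\varepsilon$.

Fix the random choices of the algorithm. Answer a call at $y\in C$ by examining the coordinates in order. If $s_i$ has not yet been disclosed, make a test with the outcomes $s_i<y_i-\varepsilon$, $s_i>y_i+\varepsilon$ and $|s_i-y_i|\le\varepsilon$. The first two outcomes end the call. On the third, disclose $s_i$. There are at most $m+n$ tests, and so at most $3^{m+n}$ strings of outcomes after padding to equal length.

Fix such a string. Together with $s_1,\dots,s_{i-1}$, it determines the run until $s_i$ is disclosed or the algorithm stops. In a successful run, either event confines $s_i$ to a determined interval of length $4\varepsilon$. By Fubini's theorem, the probability of success is at most $3^{m+n}(2\varepsilon\sqrt n)^n$. Averaging over the random choices of the algorithm proves the bound. □

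### 5.2 A deterministic variant

**Theorem 5.12.** *Assume Condition 4.1, and let $T$ be pseudomonotone with nonempty values. A deterministic algorithm finds an $\varepsilon$-solution, without exhibiting its certificate, with $O(n\log(2n)\log(2nR/\varepsilon))$ calls.*

*Proof.* Normalize as before and run Step 1 with $y^k=c^k$. Write $\ell_k(x):=\langle g^k,x-y^k\rangle$. By Carathéodory's theorem and renumbering, we may assume that the weights are carried by $k=1,\dots,m$, where $m\le\min\{N,n+2\}$, and that $\lambda_m$ is largest. Put

$$h_i:=4i\alpha_6-\sum_{k\le i}\lambda_k\ell_k\qquad(0\le i<m).$$

Call $i$ *good* if Step 2, run with $h_i$, produces a set $\Pi$ containing a ball of radius $\alpha_9^4$. The index $0$ is good, since its run has no oracle rounds. By bisection, $O(\log2n)$ runs find a good $i$ such that either $i=m-1$ or $i+1$ is not good.

Let $\varphi$ and $b$ belong to the run with $h_i$, and put $a:=y^{i+1}$. By the pseudomonotone case of Lemma 5.1, Lemma 5.5 applies to this run. We show that (5.4) holds.

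Suppose first that $i=m-1$, and put $A:=U(b,2\alpha_5)\cup(\{a\}\cap C)$. On $\operatorname{int}K(A)$, (4.2) and (5.3) give $-4m\alpha_6\le\lambda_m\ell_m\le0$. This slab has width at most $4m^2\alpha_6\le12nN\alpha_6<\alpha_5^4$. Lemma 5.3(ii) gives (5.4).

Suppose next that $i+1$ is not good. Apply Lemma 5.3(ii) to the set of points of $C$ called in its run. On this set $h_{i+1}<-2\alpha_6$, so we obtain $z\in Z_{\alpha_9}$ with $h_{i+1}(z)<-\alpha_6$.

If $\ell_{i+1}(z)>\alpha_6$, then $a\in Z_{\alpha_8}$ by Lemma 5.3(i). Otherwise $h_i(z)<-4\alpha_6$, and so $U(z,\alpha_9)\subseteq[\varphi/2\le-\alpha_8]$. Since $z\in Z_{\alpha_9}$, Lemma 5.2 with $\psi=\varphi/2$ shows that the point $p$ of Lemma 5.5 lies in $Z_{\alpha_8}$. In either case (5.4) holds.

Now run Step 3 with $c'=c$ in all probes. Lemma 5.7 gives (5.5). A randomized Step 4 from $\bar x$ would succeed with positive probability. Hence there exist data satisfying (1.2) whose points lie in $B(\bar x,3\alpha_0)$, and every point of $C\cap B(\bar x,3\alpha_0)$ is an $\varepsilon$-solution.

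To find such a point, make the probes of Step 4 with $c'=c$ until a call falls in $C$. Probes outside $C$ are not deep, because $\operatorname{dist}(\bar x,C)\le4\alpha_2$. By Lemma 5.4 and Condition 4.1, there cannot be $N$ of them. □

### 5.3 Convergence of the whole sequence

We return to the setting of the closing remark in [11]. Here $C$ may be unbounded, and no coercivity condition is imposed.

---

**Algorithm 2**

**Initialization:** Take $x^0$ and $r_0\in(0,1]$ with $B(x^0,r_0)\subseteq C$. Put $t:=0$ and $k:=1$.

**Iterative step:** Put $\varepsilon_k:=2^{-k}r_0$ and $B:=B(x^0,t+2/k)$.

**(1)** Apply Algorithm 1 to $C\cap B$, with enclosing ball $B$ and accuracy $\varepsilon_k/(3k)$, until it succeeds. Answer calls outside $B$ by the radial direction. Stop if the oracle returns a zero of $T$.

**(2)** Let $\ell(z)$ be the left side of (4.4), in the original scale. Let $H'\supseteq C$ be obtained from $H$ by omitting the radial half-spaces, so that $H'\cap B=H\cap B$.

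**(3)** If $\ell\le\varepsilon_k$ on $H'\cap B(x^0,t+3)$, let $x^k$ be the output of Algorithm 1 and increase $k$ by one. Otherwise increase $t$ by $1/k$. Repeat the iterative step.

---

**Theorem 5.13.** *Let $C$ be closed and convex with $B(x^0,r_0)\subseteq C$. Let $T$ be pseudomonotone and upper semicontinuous, with nonempty compact convex values. Assume that $\mathrm{SOL}(T,C)\ne\emptyset$, and let $d$ be its distance from $x^0$.*

*With probability one, Algorithm 2 either stops at a solution or generates a sequence in $C$ that converges to the solution nearest to $x^0$. Each $x^k$ has a certificate of accuracy $2^{-k}r_0$ valid for $z\in C\cap B(x^k,1)$. The expected number of calls needed to produce $x^1,\dots,x^k$ is*

$$O\big((1+d)\,nk\,[\,k+\log(n(2+d)/r_0)\,]\big).$$

*Proof.* The Minty solutions form a closed convex set, which contains $\mathrm{SOL}(T,C)$ by pseudomonotonicity. Let $x^*$ be its point nearest to $x^0$, and put $d^*:=\|x^*-x^0\|\le d$. We always have $\ell(x^*)\ge0$.

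Suppose that $d^*\le t+1/k$. For $z\in H'\cap B(x^0,t+3)$, the point $z':=x^*+(z-x^*)/(3k)$ lies in $H'\cap B$. Hence $\ell(z)\le3k\,\ell(z')\le\varepsilon_k$, and the test in (3) is passed. It follows that $t\le d^*$ throughout. The test therefore fails at most $kd$ times before $x^k$ is produced, and Theorem 5.9 gives the bound on the calls. The assertion on certificates follows from $B(x^k,1)\subseteq B(x^0,t+3)$.

We have $\|x^k-x^0\|\le d^*+2/k$, and $T$ is bounded on $C\cap B(x^0,d^*+2)$. Let $\tilde x$ be a cluster point of the sequence. Pass to the limit in (1.3) along a subsequence, using upper semicontinuity and the convexity of $T(\tilde x)$. We obtain $u\in T(\tilde x)$ with $\langle u,z-\tilde x\rangle\ge0$ for all $z\in C$ near $\tilde x$, and hence for all $z\in C$.

Thus $\tilde x$ is a solution, and so a Minty solution, with $\|\tilde x-x^0\|\le d^*$. Therefore $\tilde x=x^*$. The whole sequence converges to $x^*$, which is the solution nearest to $x^0$. □

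## 6 Conclusions

For randomized algorithms on a convex body, and for $\varepsilon\le R/(100n)$, finding an $\varepsilon$-solution of a set-valued pseudomonotone VIP takes $\Theta(n\log(nR/\varepsilon))$ calls in the worst case under Condition 4.1. Arbitrary values of the operator and arbitrary separating hyperplanes suffice. The result concerns the order of complexity: the constant produced by our chain of scales is very large, and Algorithm 1 is not proposed as a numerical method.

We have not decided whether deterministic algorithms need the additional factor $\log n$. Our analysis also does not cover quasimonotone operators that are not pseudomonotone and have $T(y)=\{0\}$ at some points.
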